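\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Long horizon limits in discounted reward problems]{Discounted reward control problems with mean reversion: bounded values converge on the line but can be chaotic in the plane}
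\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a discounted reward control problem for a mean reverting diffusion with additive noise, Lipschitz coefficients and a compact control set. We ask whether finite horizon values which stay locally bounded must converge as the horizon grows. In dimension one they must, even if the discount rate is unbounded, changes sign and depends on the control. In dimension two they need not. Take any constant negative discount rate, smaller in modulus than the speed of mean reversion, and any hyperbolic attractor of a flow on a closed manifold. We find a disc of controls and a bounded Lipschitz reward for the planar Ornstein--Uhlenbeck process such that the optimal feedback, as a function of the horizon, asymptotically follows an orbit equivalent copy of that attractor. The copy attracts an open set of terminal rewards.
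\end{abstract}

\maketitle

\section{Introduction}

We consider a controlled diffusion whose rewards are weighted by $e^{\int_0^t h\,ds}$, where $h$ may be positive, and we study how the solution depends on the horizon. Zawisza \cite{Z} obtains a smooth solution to the infinite horizon HJB equation as the limit of the finite horizon values. He assumes that the expected discount factor and the expected discounted reward at time $t$ are dominated, uniformly in the control, by a function $\kappa$ with
\begin{equation}\label{kappa}
\int_0^\infty\kappa(t)\,dt<\infty,\qquad \int_0^\infty e^{L_2t}\kappa(t)\,dt<\infty ,
\end{equation}
where $L_2$ is the one-sided Lipschitz constant of the drift. These conditions bound the values and their gradients, and they also force the derivative in the horizon to tend to zero. We ask whether the bounds alone give convergence. The question is already present in \eqref{kappa}. Let the state be mean reverting ($L_2<0$) and let $h$ be a constant with $0<h<-L_2$. This is a negative discount rate, as for a population which grows faster than the planner discounts. Then only the second integral is finite. That integral is enough to bound the gradient, which determines the optimal feedback, and the values become locally bounded once a constant is subtracted from the reward. Does today's optimal decision then settle down as the horizon recedes?

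The answer depends on the dimension. On the line, for Lipschitz coefficients and $L_2<0$, locally bounded values always converge to a classical solution of the stationary equation, and here $h$ may be unbounded and controlled (Theorem \ref{line}). In the plane we fix the dynamics $dY_t=(-\alpha Y_t+\delta_t)dt+dW_t$ and any constant $0<h<\alpha$. By choosing the reward and a disc of controls we make the optimal feedback follow, on a slow time scale, a prescribed scalar differential equation of any order, up to an arbitrarily small $\mathcal C^1$ error on a given ball (Theorem \ref{plane}). It follows that every hyperbolic attractor occurs (Theorem \ref{chaos}). The first proof counts sign changes and shows that they cannot be supplied from infinity. The second one builds a Markov chain on a planar graph whose second eigenvalue carries a long Jordan block, approximates the chain by a diffusion, and adds a weak control.

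Stationary equations with a discount of the wrong sign have been studied recently by Bertucci, Lasry and Lions \cite{BLL} and by Pasinato and Sirakov \cite{PS}. For long horizon convergence with $h=0$ and an Ornstein--Uhlenbeck drift see Fujita, Ishii and Loreti \cite{FIL}. For strongly ergodic Markov decision processes with discount factors above one see Morton and Wecker \cite{MW}. The chaos found by Boldrin and Montrucchio \cite{BM} is different from ours, since it concerns the paths of one stationary policy under heavy discounting. On a bounded interval, convergence of bounded solutions is the theorem of Zelenyak \cite{Ze} and Matano \cite{M}, and we use Matano's idea of comparison with stationary solutions. On the whole line that theorem fails in general, see Pol\'a\v cik \cite{P15}.

The work closest to our planar result is the realization of vector fields in scalar parabolic equations by Pol\'a\v cik \cite{P95}, Pol\'a\v cik and Rybakowski \cite{PoR}, Prizzi and Rybakowski \cite{PrR}, and Dancer and Pol\'a\v cik \cite{DP}. There the nonlinearity need not be convex, and high dimensional dynamics is placed on a centre manifold of a self-adjoint operator. On a disc the second eigenvalue of such an operator has multiplicity at most three, by Cheng's argument \cite{Ch}, so these manifolds have several unstable directions. Our equation is a Bellman equation with a prescribed constant $h$. Its only unstable direction transversal to the manifold is the addition of constants, which the feedback does not see. We avoid Cheng's bound by using irreversible dynamics. Three of our tools come from related settings: pole placement from Fiedler and Pol\'a\v cik \cite{FP}, approximation by graphs from Colin de Verdi\`ere \cite{CdV}, and realization by ridge functions from Vakulenko \cite{V}.

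\section{Model}

Let $W$ be an $N$ dimensional Wiener process and let
\[
dY_t=i(Y_t,\delta_t)\,dt+dW_t,\qquad Y_0=y,
\]
where $\delta$ is progressively measurable with values in a compact subset $D$ of a Euclidean space. The value for the horizon $T$ is
\[
u(y,T)=\sup_\delta\mathbb E\Bigl(\int_0^Te^{\int_0^sh(Y_r,\delta_r)dr}f(Y_s,\delta_s)\,ds+e^{\int_0^Th(Y_r,\delta_r)dr}g(Y_T)\Bigr).
\]

\begin{as}\label{as}
The functions $f,g,h,i$ are continuous, they are Lipschitz in $y$ with a constant $L_1$ independent of $\delta$, and for some $L_2\ne0$
\[
(y-\bar y)\cdot\bigl(i(y,\delta)-i(\bar y,\delta)\bigr)\le L_2|y-\bar y|^2,\qquad y,\bar y\in\R^N,\ \delta\in D.
\]
\end{as}

We use the following facts from \cite[Propositions 2.1, 3.1 and 3.5]{Z}. Under Assumption \ref{as}, $u$ is the unique solution in $\mathcal C^{2,1}(\R^N\times(0,\infty))\cap\mathcal C(\R^N\times[0,\infty))$ of
\begin{equation}\label{hjb}
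u_t=\tfrac12\Delta u+H(y,u,\nabla u),\qquad H(y,u,p)=\max_{\delta\in D}\bigl(i(y,\delta)\cdot p+h(y,\delta)u+f(y,\delta)\bigr),
\end{equation}
with $u(\cdot,0)=g$ and $|u|\le K_Te^{M_T|y|}$ on each time interval $[0,T]$. If $\delta^t(y)$ is a Borel maximizer in \eqref{hjb}, then $\delta^{T-s}(Y_s)$ is an optimal control for the horizon $T$. Thus $\delta^T$ is the optimal feedback today when the horizon is $T$.

Two trajectories driven by the same control satisfy $|Y_t-\bar Y_t|\le e^{L_2t}|y-\bar y|$. For constant $h$ this gives
\begin{equation}\label{grad}
|\nabla u(y,T)|\le L_1\Bigl(\int_0^Te^{(h+L_2)s}ds+e^{(h+L_2)T}\Bigr).
\end{equation}
We call the values \emph{locally bounded} if $u$ is bounded on $\{|y|\le n\}\times[0,\infty)$ for every $n$.

\begin{prop}\label{fee}
Suppose that Assumption \ref{as} holds and that $h$ is a constant with $0<h<-L_2$. There is exactly one constant $c$ such that the problem with running reward $f-c$ has locally bounded values. The maximizers $\delta^T$ do not depend on $c$.
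\end{prop}

\begin{proof}
Let $m(T)=\int u(y,T)\varphi(y)dy$, where $\varphi\in\mathcal C_c^\infty$ is a probability density. By \eqref{grad}, $\nabla u$ is bounded. Hence $u-m$ is locally bounded, and \eqref{hjb} gives $m'=hm+O(1)$. Therefore $m(T)=c_0e^{hT}+O(1)$ for some $c_0$. Replacing $f$ by $f-c$ subtracts $c(e^{hT}-1)/h$ from $u$, so $c=hc_0$.
\end{proof}

\section{One dimensional problem}

In this section $N=1$ and Assumption \ref{as} holds with $L_2=-\alpha<0$. A \emph{stationary solution} is a $\mathcal C^2$ solution of
\begin{equation}\label{stat}
\tfrac12v''+H(y,v,v')=0,\qquad y\in\R,
\end{equation}
with no growth condition. Each pair $(v(y_0),v'(y_0))$ determines exactly one of them, and a change of $y_0$ is a bi-Lipschitz change of these coordinates. So it makes sense to speak of almost every stationary solution.

Comparing maximizers, we see that the difference $U$ of two classical solutions of \eqref{hjb} satisfies
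\begin{equation}\label{lin}
U_t=\cL U:=\tfrac12U_{yy}+b(y,t)U_y+c(y,t)U,
\end{equation}
where $(b,c)$ is Borel and is a convex combination of two pairs $(i,h)(y,\delta)$. In the same way a single solution satisfies an equation \eqref{lin} with the additional term $H(y,0,0)$. There is $K$ such that all these coefficients obey $|b|+|c|\le K(1+|y|)$ and $b\operatorname{sgn}y\le K-\alpha|y|$. Hence, for $k>0$,
\[
\cL\cosh(ky)\le\bigl(C_k-(k\alpha-K)|y|\bigr)\cosh(ky),\qquad C_k=\tfrac12k^2+kK+K+\alpha .
\]
Fix $k$ with $(k-1)\alpha\ge K+1$ and put $\Gamma(y)=\cosh(ky)$. Then $e^{C_kt}\cosh((k-t)y)$ is a supersolution of \eqref{lin} for $0\le t\le1$. Fix also $M>0$ such that, for all the coefficients above and $|y|\ge M$,
\begin{equation}\label{M}
\cL\Gamma\le-\Gamma,\qquad \cL\cosh((k+1)y)\le0,\qquad e^{C_k}\cosh((k-1)y)\le\tfrac12\Gamma(y).
\end{equation}

\begin{lem}\label{statlem}
If two stationary solutions are $O(\Gamma)$ at $+\infty$, then their difference $V$ satisfies $\|V\|_{\mathcal C^1[-M,M]}\le C|V(M)|$, with $C$ independent of the solutions. The same holds with $-\infty$ and $V(-M)$. For almost every stationary solution, $|v|/\Gamma\to\infty$ as $|y|\to\infty$.
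\end{lem}

\begin{proof}
By \eqref{M} the maximum principle holds on bounded subintervals of $[M,\infty)$. Compare $\pm V$ with $|V(M)|\Gamma/\Gamma(M)+\epsilon\cosh((k+1)y)$ and let $\epsilon\to0$. This gives $|V|\le C|V(M)|$ on $[M,M+1]$. Then $|V'|\le 2C|V(M)|$ at some point of this interval, and Gronwall's lemma proves the first claim.

Consequently the solutions which are $O(\Gamma)$ at one of the two ends lie on two Lipschitz graphs in the plane of initial data, and they form a null set. For any stationary solution, $z=v/\Gamma$ satisfies $\frac12z''+\tilde bz'+\tilde cz=O(1)$ on $|y|>M$, with $\tilde c\le-1$. So the local maxima of $|z|$ in this region are bounded. If $|z|$ is unbounded at one end, it therefore tends to infinity there.
\end{proof}

Let $U$ solve \eqref{lin}. A \emph{path} from $(y,t)$ to time $s\le t$ is the graph of a continuous function $\gamma:[s,t]\to\R$ with $\gamma(t)=y$ and $U(\gamma(r),r)\ne0$ for all $r$. Paths on which $U$ has opposite signs do not meet, so they keep their order.

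\begin{lem}\label{paths}
Let $U$ be a classical solution of \eqref{lin} on $\R\times[s,t]$. Suppose that $|U|\le C\Gamma$, or that $U$ has no zeros outside a bounded set. Then every point with $U(y,t)\ne0$ has a path to time $s$. If $|U|\le C\Gamma$, $t=s+1$, $|y|\ge M$, and $|U|\le m\Gamma$ at the time $s$ end of every such path, then $|U(y,t)|\le\frac12m\Gamma(y)$.
\end{lem}

\begin{proof}
Let $Y$ be a weak solution of $dY_r=b(Y_r,t-r)dr+dW_r$, $Y_0=y$. The variable $\sup_{r\le t-s}|Y_r|$ has all exponential moments. If $|U|\le C\Gamma$, It\^o's formula and stopping at the first zero of $U$ give
\[
U(y,t)=\mathbb E\Bigl(e^{\int_0^{t-s}c(Y_r,t-r)dr}\,U(Y_{t-s},s);\ U(Y_r,t-r)\ne0\text{ for all }r\le t-s\Bigr).
\]
So a path exists. The estimate follows from this formula, the supersolution $e^{C_kr}\cosh((k-r)y)$ and \eqref{M}. If $U\neq0$ for $|y|\ge M'$, we also stop when $|Y_r|\ge M'$, and from there we continue the path with constant $\gamma$.
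\end{proof}

\begin{thm}\label{line}
Suppose that $N=1$, Assumption \ref{as} holds with $L_2<0$, and the values are locally bounded. Then $u(\cdot,T)$ converges in $\mathcal C^2_{loc}(\R)$, as $T\to\infty$, to a solution of \eqref{stat}.
\end{thm}

\begin{proof}
For large $C_0$ we have $|u|\le C_0\Gamma$ everywhere. To see this, compare $\pm u$ on $\{|y|\ge M\}\times[0,T]$ with $C_0\Gamma+\epsilon e^{C_{k'}t}\cosh(k'y)$, where $k'>\max(k,M_T)$, and let $\epsilon\to0$. By interior parabolic estimates, every sequence $t_j\to\infty$ has a subsequence along which $u(\cdot,t_j+\cdot)$ converges in $\mathcal C^{2,1}_{loc}(\R^2)$ to a solution $\varphi$ of \eqref{hjb}.

\emph{Step 1. Every limit $\varphi$ is stationary.} Otherwise, after a time shift, $\varphi_t(y_0,0)\ne0$ for some $y_0$. Suppose that it is positive; the other case is symmetric. Let $v$ be the stationary solution tangent to $\varphi(\cdot,0)$ at $y_0$. At $(y_0,0)$ the function $U=\varphi-v$ satisfies $U=U_y=0$ and $U_{yy}=2U_t>0$. Hence there is a box $[y_0-r,y_0+r]\times[-\tau,\tau]$ such that $U>0$ on its top and lateral sides and $U(y_0,-\tau)<0$.

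These inequalities remain true for $U=u-\tilde v$ on the boxes shifted by $t_j$, if $j$ is large and $\tilde v$ is a stationary solution close to $v$. The stationary solutions tangent somewhere to $u(\cdot,1)$ form a locally Lipschitz curve, which is a null set. By Lemma \ref{statlem} we can choose $\tilde v$ off this curve and with $|\tilde v|/\Gamma\to\infty$ at both ends. Then the zeros of $U$ lie in a fixed strip $|y|\le M'$, and $U(\cdot,1)$ has finitely many of them.

By Lemma \ref{paths} the number of sign changes of $U(\cdot,t)$ is finite and nonincreasing for $t\ge1$. It drops across each box. Indeed, at the top time choose a longest sequence of points with alternating signs which contains $y_0$. Paths from its negative points cannot enter the box. At the bottom time we can therefore use the three points $y_0-r$, $y_0$, $y_0+r$ in place of one, and we gain two sign changes. Infinitely many boxes are disjoint in time, which is a contradiction.

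\emph{Step 2. Choice of a comparison solution.} Put $a_-=\liminf_{t\to\infty} u(M,t)$ and $a_+=\limsup_{t\to\infty} u(M,t)$. By Step 1 and Lemma \ref{statlem}, for each $a\in[a_-,a_+]$ there is exactly one limit $v_a$ with $v_a(M)=a$. Moreover, $a\mapsto v_a$ is Lipschitz into $\mathcal C^1[-M,M]$, and
\begin{equation}\label{bilip}
|v_a(-M)-v_{a'}(-M)|\ge|a-a'|/C .
\end{equation}
It remains to exclude $a_-<a_+$. Suppose that this holds, and let $J$ be the closed middle third of $[a_-,a_+]$.

The \emph{word} of a function is the sequence of its signs on $[-M,M]$, read from left to right, with zeros omitted and repetitions merged. For $a\in J$ the functions $v_{a_\pm}-v_a$ have simple zeros and do not vanish at $M$ or $-M$. By compactness there is $\theta>0$ such that, for all $a\in J$, perturbations of $\mathcal C^1[-M,M]$ norm below $\theta$ preserve their words and their signs at $M$ and $-M$.

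Let $l$ be a positive integer. By Step 1 there are positive integers $s_1<s_2<s_3$ such that $u(\cdot,t)$ is $\theta$-close in this norm to $v_{a_-}$ for $t\in[s_1,s_1+l]$, to $v_{a_+}$ for $t\in[s_2,s_2+l]$, and to $v_{a_-}$ for $t=s_3$. We want $a\in J$ such that $U=u-v_a$ satisfies
\begin{equation}\label{good}
|U(\pm M,s_p+j)|>2^{1-j}C_0\Gamma(M),\qquad p=1,2,\quad j=l+1,l+2,\dots
\end{equation}
By \eqref{bilip}, the set of $a$ for which this fails has measure at most $C2^{-l}$, where $C$ does not depend on $l$ or on $s_p$. We fix $l$ large and choose such an $a$.

\emph{Step 3. No sign change comes in from infinity.} Let $s=s_1$ or $s=s_2$. Call a point $(y,t)$ with $t\ge s$ and $U(y,t)\ne0$ \emph{inner} if some path from it ends in $[-M,M]\times\{s\}$, and \emph{outer} otherwise. We claim that all outer points at time $s+j$, $j=0,1,\dots$, satisfy
\[
|y|>M,\qquad |U(y,s+j)|\le2^{1-j}C_0\Gamma(y).
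\]
This is clear for $j=0$. Assume it for $j$. A path from an outer point consists of outer points. Lemma \ref{paths} thus gives $|U|\le2^{-j}C_0\Gamma$ at the outer points at time $s+j+1$ with $|y|\ge M$. The two points $(\pm M,s+j+1)$ are inner: by \eqref{good} if $j+1>l$, and by using constant paths if $j+1\le l$. Join them by paths to $[-M,M]\times\{s\}$. A path from a point between them either stays between these two paths, or meets one of them and can then follow it. So there is no outer point in $[-M,M]$ at time $s+j+1$, and the claim is proved.

Paths of opposite signs keep their order. By the claim, the word of $U(\cdot,s_3)$ is a subsequence of the word of $U(\cdot,s_2)$, which is a subsequence of the word of $U(\cdot,s_1)$. The words at $s_1$ and $s_3$ are equal and finite, so all three are equal. This is impossible, since $U(M,s_1)<0<U(M,s_2)$.
\end{proof}

\begin{cor}
Suppose that $N=1$, Assumption \ref{as} holds, and $h$ is a constant with $0<h<-L_2$. Then $u_y(\cdot,T)$ converges locally uniformly to a function $p$. The feedback $\delta^T(y)$ converges at every $y$ for which $i(y,\delta)p(y)+f(y,\delta)$ has a unique maximizer.
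\end{cor}

\begin{proof}
Combine Proposition \ref{fee} with Theorem \ref{line}, and use the compactness of $D$.
\end{proof}

\section{Finite state analogue}

We now prepare the planar construction, in which time will be scaled so that $h=2$. A generator $Q$ on a finite graph acts by $(Q\xi)_j=\sum_kq_{jk}(\xi_k-\xi_j)$, where $q_{jk}=0$ unless $\{j,k\}$ is an edge. Let $S(z_1,\dots,z_n)=(z_2,\dots,z_n,0)$.

\begin{prop}\label{chain}
Let $n\ge2$ and $s_1,\dots,s_{m_0}\in\{-1,1\}$. There exist a connected planar graph with disjoint edges $\{p_m,p_m'\}$, $m\le m_0$, a number $r>0$, and generators $Q$ depending continuously on vectors $\ell_1,\dots,\ell_{m_0}\in\R^n$, $|\ell_m|\le r$, with the following properties.
\begin{enumerate}
\item Both rates along every edge are positive.
\item The matrix $Q+2$ has the simple eigenvalue $2$ and an $n$ dimensional generalized kernel $\cN$. Its other eigenvalues have real parts at most $-2/3$.
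\item There are linear coordinates $z$ on $\cN$, continuous in the parameters, in which $Q+2$ is equal to $S$ and $\xi_{p_m}-\xi_{p_m'}=\ell_m\cdot z$.
\item Let $Z_Q\xi$ be the coordinates of the spectral projection of $\xi$ onto $\cN$, and write $(Z_Q\xi)_n=\sum_j\Psi_j\xi_j$. Then $s_m\Psi_{p_m}>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Take core states $0,\dots,n$, with rate $1$ from $j$ to $j+1$ for $j<n$ and rate $1+\theta_j$ from $j$ to $0$ for $j\ge1$. For each $m$ add states $p_m$, $p'_m$ and $l_{mk}$, $l'_{mk}$, $k=0,\dots,n$, with rates
\[
p_m\to l_{mk}:\ 1+\nu_{mk},\qquad p'_m\to l'_{mk}:\ 1,\qquad l_{mk}\to0\ \text{ and }\ l'_{mk}\to0:\ k+3,
\]
where $\sum_k\nu_{mk}=0$. Let $j_m=n-1$ if $s_m=1$ and $j_m=n$ if $s_m=-1$. Add the edges $\{j_m,p_m\}$ and $\{p_m,p'_m\}$. The jump $j_m\to p_m$ has rate $\tau$, and all rates along edges which are still unspecified are $\tau^2$. Deleting the state $0$ leaves a tree, so the graph is planar. The parameters $\theta,\nu,\tau$ will be small. Write $L_Q=Q+2$.

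Let first $\tau=0$ and $\theta=0$. The matrix $L_Q$ is block triangular, and the added states contribute the eigenvalues $1-n$ and $-1-k$, all at most $-1$. Put $d_j(\xi)=\xi_{j+1}-\xi_j$ for $0\le j<n$ and $d_n=0$. On the core $(L_Q\xi)_j=d_j+\xi_0+\xi_j$, and hence
\[
d_j(L_Q\xi)=d_{j+1}(\xi),\qquad 0\le j<n .
\]
So the remaining spectrum consists of the eigenvalue $2$ and one Jordan block of size $n$ at $0$, and $d_0,\dots,d_{n-1}$ are coordinates on $\cN$. For $\xi\in\cN$ put $z_j=(L_Q^{j-1}\xi)_0$. Then $d_{j-1}=z_{j+1}-2z_j$ with $z_{n+1}=0$. Thus $z_1,\dots,z_n$ are coordinates too, and $(Z_Q\xi)_n=\frac12(\xi_{n-1}-\xi_n)$ for every $\xi$.

For small parameters let $\cN$ be the spectral subspace of the $n$ eigenvalues near $0$, with $z$ defined by the same formula. Let $\wp$ be the characteristic polynomial of $L_Q$ on $\cN$, and define $\ell_m$ by $\xi_{p_m}-\xi_{p'_m}=\ell_m\cdot z$. These objects are smooth in $(\theta,\nu,\tau)$. We show that $(\theta,\nu)\mapsto(\wp,\ell)$ has an invertible derivative at the origin.

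At $\tau=0$ the polynomial $\wp$ depends only on $\theta$. The parameter $\theta_j$ adds $-\theta_j(d_0+\dots+d_{j-1})$ to $(L_Q\xi)_j$. The determinant formula for a rank one perturbation gives, at the origin,
\[
\partial_{\theta_j}\wp(\lambda)=\lambda^{n-1}-\lambda^{n-1-j}\quad(j<n),\qquad \partial_{\theta_n}\wp(\lambda)=1+\lambda+\dots+\lambda^{n-1}.
\]
These polynomials are linearly independent. Next, for $\tau=0$, $\theta=0$ and $\xi\in\cN$, the rows of $L_Q$ at the added states give
\[
\xi_{p_m}-\xi_{p'_m}=\bigl(F_m(L_Q|_{\cN})\xi\bigr)_0,\qquad F_m(\lambda)=\frac1{\lambda+n-1}\sum_{k=0}^n\nu_{mk}\frac{k+3}{\lambda+k+1}.
\]
So $\ell_m$ consists of the first $n$ Taylor coefficients of $F_m$ at $0$. The numerator of the sum has degree at most $n$ and vanishes at $\lambda=2$. If $\ell_m=0$, it also has an $n$-fold zero at $0$, and so all $\nu_{mk}$ vanish. Hence $(\nu_{mk})_k\mapsto\ell_m$ is a linear isomorphism.

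By the implicit function theorem we can choose $(\theta,\nu)$ as a smooth function of small $(\tau,\ell)$ so that $\wp(\lambda)=\lambda^n$ and the $\ell_m$ are as prescribed. This gives (2) and (3). At $\tau=0$ we have $\theta=0$, so $\Psi_{j_m}=s_m/2+O(\tau)$. The identity $\sum_j\Psi_j(L_Q)_{jp_m}=0$ reads $\tau\Psi_{j_m}+(1-n)\Psi_{p_m}=O(\tau^2)$. Hence (1) and (4) hold for a small fixed $\tau>0$.
\end{proof}

\section{Two dimensional problem}

\subsection{A diffusion which imitates the chain}

Fix $\alpha>2$ and the family of Proposition \ref{chain}. Let $\pi$ be the invariant law of $Q$, let $\langle\cdot,\cdot\rangle_\pi$ be the scalar product of $L^2(\pi)$, and let $I_Q:\R^n\to\cN$ be the inverse of the coordinate map. In this subsection all constants are uniform in the vectors $\ell_m$ and in a small parameter $\eps>0$.

Draw the graph with straight edges and put a small disc around each vertex. Thicken each edge to a narrow rectangle, called a corridor, whose short sides are chords of the two discs. The part of the $j$th disc outside the corridors is a convex room $\Omega_j$. Let $\Omega$ be the union of the rooms and corridors. For a corridor from $j$ to $k$ with length $d$, width $w$ and unit direction $e$, put $F=\pi_jq_{jk}$ and $F'=\pi_kq_{kj}$, and define on it
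\[
\sigma^0=\frac dw\,\frac{F-F'}{\log(F/F')},\qquad J^0=\frac{F-F'}{w}\,e,
\]
with $\sigma^0=dF/w$ if $F=F'$. On $\Omega_j$ let $\sigma^0=\pi_j/(\eps|\Omega_j|)$. Outside $\Omega$ let
\[
J^0=0,\qquad \sigma^0=\eps\omega,\qquad \omega(y)=\exp\bigl(-\sqrt{1+|y|^2}-\eps\alpha|y|^2/2\bigr).
\]
Since $\pi$ is invariant, the total flux of $J^0$ into each room is zero. Extending a Lipschitz stream function from the boundary of each room, we extend $J^0$ to a bounded divergence free field on $\R^2$.

Let $\Sigma$ be a tubular neighbourhood of the boundaries of all rooms and corridors with $|\Sigma|\le\eps^4$. Choose a smooth $\sigma$ with $\sigma^0\le\sigma\le C/\eps$, equal to $\sigma^0$ off $\Sigma$ and to $C/\eps$ near those boundaries. Mollify $J^0$ on a much smaller scale. We obtain a smooth divergence free field $J$ such that $|J|\le C$, $J=J^0$ off $\Sigma\cup\bigcup_j\Omega_j$, and $\sigma\ge1/C$ on the support of $J$. Put $\rho=\eps\sigma$ and
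\begin{equation}\label{A}
Av=\rho^{-1}\bigl(\operatorname{div}(\sigma\nabla v)+J\cdot\nabla v\bigr)=\eps^{-1}\Delta v+(-\alpha y+\beta(y))\cdot\nabla v,\qquad L=A+2 .
\end{equation}
The field $\beta$ is smooth, and it equals $-\eps^{-1}\nabla\sqrt{1+|y|^2}$ outside a disc.

Let $\cH=L^2(\rho\,dy)$, with scalar product $(\cdot,\cdot)$, and let $\cV\subset\cH\subset\cV'$, where $\|v\|_\cV^2=\int(\sigma|\nabla v|^2+\rho v^2)$. The space $\mathcal C_c^\infty$ is dense in $\cV$. The operator $-A$ is associated with the form
\[
a(v,v')=\int\bigl(\sigma\nabla v\cdot\nabla v'-(J\cdot\nabla v)v'\bigr),\qquad\text{and}\qquad a(v,v)+(v,v)=\|v\|_\cV^2 .
\]

For a function $\xi$ on the graph, let $\Phi\xi$ equal $\xi_j$ on $\Omega_j$. On each corridor let it interpolate these values by a solution of $\sigma^0\phi''+(J^0\cdot e)\phi'=0$ in the longitudinal variable. Extend it, linearly in $\xi$, to a uniformly Lipschitz function with fixed compact support. Define $\hat\Phi$ in the same way for the time reversed chain, that is, with $-J^0$ in place of $J^0$. Finally, define $\cP$ on $\cV'$ by $\langle\cP v,\xi\rangle_\pi=(v,\hat\Phi\xi)$.

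\begin{prop}\label{linear}
For small $\eps$ there are linear maps $I:\R^n\to\cV$ and $Z:\cV'\to\R^n$, with $ZI=\mathrm{id}$, such that $IZ$ is a spectral projection of $L$ and, in operator norm,
\[
I=\Phi I_Q+O(\sqrt\eps),\qquad Z=Z_Q\cP+O(\sqrt\eps),\qquad ZLI=S+O(\sqrt\eps).
\]
The constants form the eigenspace of the simple eigenvalue $2$. The projection $P_s$ for the rest of the spectrum satisfies, for $t>0$,
\begin{equation}\label{decay}
\|e^{tL}P_s\|_{\cH\to\cV}\le C(t\wedge1)^{-1/2}e^{-t/2},\qquad \|e^{tL}P_s\|_{\cV'\to\cV}\le C(t\wedge1)^{-1}e^{-t/2}.
\end{equation}
\end{prop}

\begin{proof}
Let $\bar v_j$ be the mean of $v$ over $\Omega_j$. Poincar\'e's inequality gives
\[
\|v\|_{H^1(\Omega)}\le C\|v\|_\cV,\qquad \|v-\bar v_j\|_{H^1(\Omega_j)}\le C\sqrt\eps\,\|v\|_\cV .
\]
Outside a fixed disc we have $\partial_r(r\omega)\le-r\omega/2$, where $r=|y|$. Integration by parts along rays and Poincar\'e's inequality in the disc give $\int\omega v^2\le C(\int\omega|\nabla v|^2+\int_{\Omega}v^2)$. Since $\sigma\ge\eps\omega/C$ everywhere, we get $\int\omega(v^2+|\nabla v|^2)\le C\eps^{-1}\|v\|_\cV^2$. Together with the local embedding $H^1\subset L^4$ and $|\Sigma|\le\eps^4$ this yields
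\[
\int_\Sigma v^2+\int_{\R^2\setminus\bigcup\Omega_j}\rho v^2\le C\eps\|v\|_\cV^2 .
\]
It follows that $a$ is uniformly bounded on $\cV$, and that
\begin{equation}\label{poinc}
\|v-\hat\Phi\bar v\|_\cH\le C\sqrt\eps\,\|v\|_\cV,\qquad (\Phi\xi,v)=\langle\xi,\bar v\rangle_\pi+O(\sqrt\eps)|\xi|\,\|v\|_\cV .
\end{equation}

We next compute $a(\Phi\xi,v)$. The rooms contribute nothing. The exterior of $\Omega$, and the replacement of $(\sigma,J)$ by $(\sigma^0,J^0)$, contribute $O(\sqrt\eps)|\xi|\|v\|_\cV$. On a corridor from $j$ to $k$, the solution with $\phi(0)=0$ and $\phi(d)=1$ satisfies $w\sigma^0\phi'(0)=F$ and $w\sigma^0\phi'(d)=F'$. After integration by parts the corridor contributes $(\xi_k-\xi_j)(F'v_k-Fv_j)$, where $v_j$ and $v_k$ are the means of $v$ over its short sides. By the trace theorem these differ from $\bar v_j$ and $\bar v_k$ by $O(\sqrt\eps)\|v\|_\cV$. Hence
\[
a(\Phi\xi,v)=-\langle Q\xi,\bar v\rangle_\pi+O(\sqrt\eps)|\xi|\,\|v\|_\cV .
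\]

Let $\cR=(1-A)^{-1}$ and $\cR_0=\Phi(1-Q)^{-1}\cP$. Both are uniformly bounded from $\cV'$ to $\cV$. For $v'\in\cH$, the last formula and \eqref{poinc} give
\[
(\cR_0v',v)+a(\cR_0v',v)=(v',v)+O(\sqrt\eps)\|v'\|_\cH\|v\|_\cV .
\]
By coercivity $\|\cR-\cR_0\|_{\cH\to\cV}\le C\sqrt\eps$. The adjoints of $\cR$ and $\cR_0$ are the same operators for the reversed chain, so also $\|\cR-\cR_0\|_{\cV'\to\cH}\le C\sqrt\eps$. By \eqref{poinc}, $\cP\Phi=\mathrm{id}+O(\sqrt\eps)$. So both bounds persist if, in the definition of $\cR_0$, we replace $\cP$ by $\cP_1=(\cP\Phi)^{-1}\cP$. After this change $\cR_0$ is similar to $(1-Q)^{-1}\oplus0$, with uniform bounds.

By the Neumann series, the resolvents of $\cR$ and $\cR_0$ differ by $O(\sqrt\eps)$ on $\cH$ at any fixed distance from the spectrum of $\cR_0$. Recall that $L=3-\cR^{-1}$. Let $\phi$ be a fixed holomorphic function near $1/3$ and $1$, extended by zero near the rest of the spectrum. Writing $\phi(\lambda)=\lambda\tilde\phi(\lambda)\lambda$, we obtain
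\[
\|\phi(\cR)-\phi(\cR_0)\|_{\cV'\to\cV}\le C\sqrt\eps .
\]
This applies to the Riesz projection $P$ of $L$ near $0$, which has rank $n$, and to $LP$. It also applies to the projection near $2$, which has rank one and whose range consists of the constants. The maps $I=P\Phi I_Q$ and $Z=(Z_Q\cP_1I)^{-1}Z_Q\cP_1P$ have the stated properties.

The form is uniformly bounded and coercive. Hence $L$ is uniformly sectorial, and $\|e^{tL}\|_{\cH\to\cV}+\|e^{tL}\|_{\cV'\to\cH}\le Ct^{-1/2}$ for $t\le1$, see \cite[Section 3.6]{T}. By the above, $L$ has no further spectrum in $\operatorname{Re}\lambda\ge-1/2$, and its resolvent is uniformly bounded on bounded segments of the line $\operatorname{Re}\lambda=-1/2$. Integrating over such a segment and two rays outside the sector, we get $\|e^{tL}P_s\|_{\cH\to\cH}\le Ce^{-t/2}$. The semigroup property now gives \eqref{decay}.
\end{proof}

\subsection{Realization theorem}

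For $G\in\mathcal C^1(\R^n)$ let $X_G(x)=(x_2,\dots,x_n,G(x))$. This is the vector field of a general autonomous scalar equation of order $n$. We give Lipschitz terminal rewards the norm $|g(0)|+\operatorname{Lip}g$, and we consider the dynamics
\begin{equation}\label{ou}
dY_t=(-\alpha Y_t+\delta_t)\,dt+dW_t\quad\text{in }\R^2,\qquad D=\{\delta\in\R^2:|\delta|\le R\}.
\end{equation}

\begin{thm}\label{plane}
Let $0<h<\alpha$ be constants, $n\ge2$, $G\in\mathcal C^1(\R^n)$, $\eps_0>0$, and let $B\subset\R^n$ be a closed ball. There exist $R,\eta>0$, a globally Lipschitz $\mathcal C^1$ vector field $X$ on $\R^n$ with $\|X-X_G\|_{\mathcal C^1(B)}<\eps_0$, and feedbacks $\delta_x:\R^2\to D$, $x\in\R^n$, with the following properties.
\begin{enumerate}
\item The $\delta_x$ coincide outside a compact set, and $x\mapsto\delta_x$ is injective and continuous for the $L^2(\R^2)$ distance.
\item For every $x_0\in B$ there exist a bounded Lipschitz reward $f$, concave in $\delta$, an open set $\cG\ni0$ of terminal rewards, and a continuous map $\Pi:\cG\to\R^n$ with $\Pi(0)=x_0$ and $\Pi(\cG)\supset B$, for which the following holds. If $g\in\cG$ and the solution of $\dot x=X(x)$, $x(0)=\Pi(g)$, stays in $B$ for all $t\geq0$, then the maximizer $\delta^T$ for \eqref{ou} is unique and
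\[
\|\delta^T-\delta_{x(\eta T)}\|_{L^2(\R^2)}\le Ce^{-hT/8},\qquad T>0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Dilations of time and space preserve $\alpha/h$ and the form of the problem. So we may assume that $h=2<\alpha$, and we may replace $\frac12\Delta$ by $\eps^{-1}\Delta$ for any $\eps>0$.

\emph{Step 1. The equation.} Approximate $G$ in $\mathcal C^1(B)$ by a polynomial. Every polynomial is a sum of polynomials of single linear forms. On a bounded interval, a polynomial of one variable is a difference of two functions whose second derivatives are positive Schwartz functions. We may therefore assume that
\[
G(x)=\sum_{m=1}^{m_0}s_m\gamma_m(k_m\cdot x),\qquad s_m=\pm1,
\]
where each $\gamma_m''$ is a positive Schwartz function. By adding pairs of terms which cancel, we make the vectors $k_m$ span $\R^n$. Apply Proposition \ref{chain} with these signs. After rescaling the arguments of the $\gamma_m$ we have $|k_m|\le r$. For small $\eta>0$ put
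\[
\Theta=\operatorname{diag}(\eta^{n-1},\dots,\eta,1),\qquad \ell_m=\Theta k_m,\qquad \eps=\eta^{2n+2},
\]
and let $L$ be the operator \eqref{A}. In Steps 1 and 2 the constants do not depend on $\eta$.

Let $\psi=\hat\Phi(\Psi/\pi)$, so that $(Z_Q\cP v)_n=(v,\psi)$. By Proposition \ref{chain}(4), $s_m\psi\ge1/C$ on a fixed neighbourhood of the room $\Omega_{p_m}$. Take a fixed smooth bump function, compactly supported in this neighbourhood and in the interior of the corridor $\{p_m,p'_m\}$. Let $\chi_m\ge0$ be its multiple with $\int\chi_m\psi=s_m$. Put $\chi=\sum\chi_m$ and $\cE=L^2(\chi\,dy)$.

On the $m$th of these corridors let $\gamma=\gamma_m$ and $\mathbf e=\nabla\phi_m/|\nabla\phi_m|^2$, where $\phi_m=\Phi1_{\{p_m\}}$. Define
\[
\sC v=\mathbf e\cdot\nabla v,\qquad \sB\zeta=\rho^{-1}\chi\zeta .
\]
Then $\sC\Phi\xi=\xi_{p_m}-\xi_{p'_m}$ on that corridor. The maps $\sC:\cV\to\cE$ and $\sB:\cE\to\cV'$ are uniformly bounded, and $\|\sB\|_{\cE\to\cH}\le C\eps^{-1/2}$. We study the equation
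\begin{equation}\label{eq}
u_t=Lu+\eta\,\sB\gamma(\sC u)=\eps^{-1}\Delta u-\alpha y\cdot\nabla u+H_1(y,\nabla u)+2u,
\end{equation}
where $H_1(y,p)=\beta\cdot p+\eta\rho^{-1}\chi\,\gamma(\mathbf e\cdot p)$ is smooth and convex in $p$.

Put $x=\Theta Zu$ and $w=P_su$. Since $\sC$ annihilates constants, \eqref{eq} gives the closed system
\begin{equation}\label{sys}
\dot x=\eta S_\eta x+\eta\,\Xi\gamma(\zeta),\qquad \dot w=Lw+\eta P_s\sB\gamma(\zeta),\qquad \zeta=Kx+\sC w,
\end{equation}
where $\eta S_\eta=\Theta ZLI\Theta^{-1}$, $\Xi=\Theta Z\sB$ and $K=\sC I\Theta^{-1}$. Let $K_0x\in\cE$ be equal to $k_m\cdot x$ on the $m$th corridor, and let $e_n$ be the last basis vector of $\R^n$. We have $\Theta S\Theta^{-1}=\eta S$ and $\sqrt\eps\,\|\Theta^{-1}\|=\eta^2$. So Propositions \ref{chain} and \ref{linear} give
\begin{equation}\label{coef}
S_\eta=S+O(\eta),\qquad K=K_0+O(\eta^2),\qquad \Xi\zeta=e_n\int\chi\psi\zeta+O(\eta)\|\zeta\|_\cE .
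\end{equation}
Using the first bound in \eqref{decay} for $t<\eps$ and the second for $t>\eps$, we also get
\begin{equation}\label{kernel}
\eta\int_0^\infty e^{t/4}\|e^{tL}P_s\sB\|_{\cE\to\cV}\,dt\le C\vartheta,\qquad \vartheta:=\eta\log(1/\eta).
\end{equation}

\emph{Step 2. The invariant manifold.} We use the Lyapunov--Perron method, as presented in \cite{Zel}. Given $\bar x\in\R^n$, consider for $t\le0$ the equations
\begin{align*}
x(t)&=e^{\eta tS_\eta}\bar x-\eta\int_t^0e^{\eta(t-s)S_\eta}\,\Xi\gamma(\zeta(s))\,ds,\\
w(t)&=\eta\int_{-\infty}^te^{(t-s)L}P_s\sB\gamma(\zeta(s))\,ds,
\end{align*}
for continuous functions with the norm $\sup_{t\le0}e^{t/4}(|x(t)|+\|w(t)\|_\cV)$. The map $\zeta\mapsto\gamma(\zeta)$ is Lipschitz on $\cE$. By \eqref{kernel} the right-hand side has Lipschitz constant $C\vartheta$, so it is a contraction for small $\eta$. Its fixed point is the only solution of \eqref{sys} on $(-\infty,0]$ with finite norm and $x(0)=\bar x$. Put $w^*(\bar x)=w(0)$. The graph of $w^*$ is invariant, and
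\[
\|w^*(0)\|_\cV+\operatorname{Lip}w^*\le C\vartheta .
\]

The map $w^*$ is of class $\mathcal C^1$. Indeed, $\zeta\mapsto\gamma(\zeta)$ is G\^ateaux differentiable on $\cE$, and $(\zeta,\zeta')\mapsto\gamma'(\zeta)\zeta'$ is continuous by dominated convergence. The contraction preserves the closed subspace on which $e^{t/4}(x(t),w(t))\to0$ as $t\to-\infty$. There it has the same two properties, as one sees by treating a compact time interval and the tail separately. These properties pass to the fixed point of a uniform contraction as a function of the parameter \cite[Section 2]{FT}. Hence $w^*$ has continuous partial derivatives.

On the graph we have $\dot x=\eta X(x)$, where
\[
X(x)=S_\eta x+\Xi\gamma(\zeta^*(x)),\qquad \zeta^*(x)=Kx+\sC w^*(x).
\]
The difference $\zeta^*-K_0$ is $O(\vartheta)$ on $B$, and its derivative is $O(\vartheta)$ everywhere. Write $\zeta_j^*=\partial_j\zeta^*(x)$ and $K_{0j}=\partial_j(K_0x)$. Then
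\[
\partial_j\bigl(\gamma(\zeta^*)-\gamma(K_0x)\bigr)=\gamma'(\zeta^*)(\zeta_j^*-K_{0j})+\bigl(\gamma'(\zeta^*)-\gamma'(K_0x)\bigr)K_{0j}.
\]
This is $O(\vartheta)$ in $\cE$ for $x\in B$, because $\gamma'$, $\gamma''$ and $K_{0j}$ are bounded functions. By \eqref{coef} and the normalization of $\chi_m$ we conclude that $\|X-X_G\|_{\mathcal C^1(B)}\le C\vartheta$. The $k_m$ span $\R^n$, so $\zeta^*$ is injective for small $\eta$. We now fix $\eta$ so that this holds and $C\vartheta<\eps_0$.

\emph{Step 3. Attraction.} Let $U=(x,w)$ be the mild solution of \eqref{sys} determined by $g\in\cV$. On bounded time intervals it is Lipschitz in $g$. Let $\varphi(t)$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. We look for a solution on the whole time axis of the form $\varphi U+\tilde U$, with $\sup_{t\in\R}e^{t/4}\|\tilde U(t)\|<\infty$.

The function $\tilde U$ must solve \eqref{sys} with $\gamma(\varphi\zeta+\tilde\zeta)-\varphi\gamma(\zeta)$ in place of $\gamma(\zeta)$ and with the additional forcing $-\varphi'U$. For $\tilde U=0$ these terms are bounded and vanish for $t\ge1$. Integrate the $x$ equation from $+\infty$ and the $w$ equation from $-\infty$. This gives a contraction by the same estimates as in Step 2. The resulting solution $\varphi U+\tilde U$ has finite norm on negative times, so it lies on the graph of $w^*$.

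Let $\Pi(g)$ be its $x$ component at time $0$. From now on $x(\cdot)$ denotes the solution of $\dot x=X(x)$, $x(0)=\Pi(g)$. The map $\Pi:\cV\to\R^n$ is Lipschitz, and
\begin{equation}\label{track}
\bigl\|U(t)-\bigl(x(\eta t),w^*(x(\eta t))\bigr)\bigr\|_{\R^n\times\cV}\le C(1+\|g\|_\cV)e^{-t/4},\qquad t\ge0 .
\end{equation}

By uniqueness, $g_{\bar x}=I\Theta^{-1}\bar x+w^*(\bar x)$ satisfies $\Pi(g_{\bar x})=\bar x$. Let $B'$ be the closed $1$-neighbourhood of $B$. Approximate $\bar x\mapsto g_{\bar x}$ on $B'$ by a continuous map $\bar x\mapsto\tilde g_{\bar x}$ into a finite dimensional subspace of $\mathcal C_c^\infty$, so that $|\Pi(\tilde g_{\bar x})-\bar x|\le1$. For $x_0\in B$ the map $\bar x\mapsto x_0+\bar x-\Pi(\tilde g_{\bar x})$ has a fixed point in $B'$, by Brouwer's theorem. Hence there is an open ball $\cG_0$ of Lipschitz functions with $\Pi(\cG_0\cap\mathcal C_c^\infty)\supset B$.

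\emph{Step 4. A uniform gradient bound.} Each $\gamma_m$ is the Legendre transform of a continuous function on a compact interval. So \eqref{eq} is the HJB equation of an auxiliary problem which satisfies Assumption \ref{as}, possibly with $L_2>0$. For $g\in\cG_0$ it therefore has a classical solution $u$, whose gradient is bounded on bounded time intervals by \eqref{grad}. This function is a variational solution in $\cV\subset\cH\subset\cV'$, and hence it is the mild solution.

Suppose that $x(t)\in B$ for all $t\ge0$. We claim that $|\nabla u|\le C_1$ everywhere, with $C_1$ independent of such $g\in\cG_0$. For $t\le1$ this follows from \eqref{grad}. By \eqref{track}, $u(\cdot,t)$ is bounded in $\cV$ modulo constants, and its constant component $c$ satisfies $\dot c=2c+O(1)$. On each unit time interval we can thus subtract a multiple of $e^{2t}$ and obtain a solution of \eqref{eq} which is uniformly bounded in $\cV$. Interior parabolic estimates then bound $\nabla u$ on any fixed disc for $t\ge1$.

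Outside a large disc the equation is linear, and the Jacobian of $\beta$ is negative semidefinite. There
\[
\partial_t|\nabla u|^2\le A|\nabla u|^2+2(2-\alpha)|\nabla u|^2\le A|\nabla u|^2 .
\]
The maximum principle for bounded subsolutions, applied on each interval $[1,T]$, proves the claim.

\emph{Step 5. The reward.} Take $R>\sup|\nabla_pH_1|$ and
\[
f_0(y,\delta)=\min_{|p|\le C_1+1}\bigl(H_1(y,p)-\delta\cdot p\bigr).
\]
This function is bounded and Lipschitz on $\R^2\times D$, and concave in $\delta$. Let $|p|\le C_1$. Then $\delta\cdot p+f_0(y,\delta)\le H_1(y,p)$, and by convexity equality holds exactly when $\delta=\nabla_pH_1(y,p)$. So the solutions of Step 4 solve the HJB equation of \eqref{ou} with reward $f_0$, and by uniqueness they are its values. The unique maximizer is $\delta^T=\beta+\eta\rho^{-1}\chi\,\gamma'(\sC u(\cdot,T))\,\mathbf e$. Define
\[
\delta_x=\beta+\eta\rho^{-1}\chi\,\gamma'(\zeta^*(x))\,\mathbf e .
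\]
The functions $\gamma_m'$ are Lipschitz and strictly increasing, so (1) holds. The estimate in (2) follows from \eqref{track}.

Finally, choose $g_0\in\cG_0\cap\mathcal C_c^\infty$ with $\Pi(g_0)=x_0$, and put
\[
f=f_0+\eps^{-1}\Delta g_0+(-\alpha y+\delta)\cdot\nabla g_0+2g_0 .
\]
Then $u-g_0$ is the value for the rewards $f$ and $g-g_0$, with the same maximizers. We take $\cG=\cG_0-g_0$ and replace $\Pi$ by $\Pi(g_0+\cdot)$.
\end{proof}

\section{Chaotic optimal feedbacks}

By a \emph{hyperbolic attractor} we mean a compact, asymptotically stable, hyperbolic invariant set of a flow which contains no equilibrium and is the $\omega$-limit set of one of its points. Examples are hyperbolic stable cycles, suspensions of solenoids and transitive Anosov flows. We use two classical results.

The first is structural stability \cite{FH}. Every vector field sufficiently $\mathcal C^1$-close to the given one has a nearby hyperbolic attractor which is orbit equivalent to the original. The second is the theorem of Takens \cite[Theorem 3]{Ta}. For a generic pair of a smooth vector field $F$ and a smooth function $\phi$ on a closed $d$ dimensional manifold, the map $(\phi,F\phi,\dots,F^{2d}\phi)$ is an embedding into $\R^{2d+1}$.

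\begin{lem}\label{embed}
Every hyperbolic attractor of a smooth flow on a closed manifold $\cM$ is orbit equivalent to a hyperbolic attractor of $X_G$, for $n=2\dim\cM+1$ and some smooth $G$.
\end{lem}

\begin{proof}
By the two results above, we may assume that $\cM\subset\R^n$ and that the flow on $\cM$ is the restriction of the flow of some smooth $X_{G_0}$. We make $\cM$ attracting by means of Komornik's weighted Gramian \cite{K}.

Along an orbit $x(t)$ in $\cM$ consider $\dot\xi=DX_{G_0}(x(t))\xi+e_nv$, with a scalar input $v$. Up to a feedback this is a chain of integrators, so it is controllable on every time interval. The same is true of the induced system on the normal spaces $\R^n/T_{x(t)}\cM$. In a frame transported by the uncontrolled flow, the latter system has the form $\dot\xi=b(t)v$. For $\lambda>0$ put
\[
\mathsf G(t)=\int_0^1(1-s)e^{-2\lambda s}\,b(t+s)b(t+s)^\top ds .
\]
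By controllability $\mathsf G$ is positive definite. As a tensor it depends only on the point $x(t)$, and it does so smoothly. Integration by parts gives $\dot{\mathsf G}\ge2\lambda\mathsf G-bb^\top$. With the feedback $v=-b^\top\mathsf G^{-1}\xi$ we get
\[
\frac d{dt}\,\xi^\top\mathsf G^{-1}\xi\le-2v^2+v^2-2\lambda\,\xi^\top\mathsf G^{-1}\xi\le-2\lambda\,\xi^\top\mathsf G^{-1}\xi .
\]
This feedback is a smooth section of the conormal bundle of $\cM$. Hence it is the differential along $\cM$ of a smooth function $G_1$ which vanishes on $\cM$. For $G=G_0+G_1$ the flow on $\cM$ is unchanged, and the normal directions contract at rate $\lambda$. If $\lambda$ exceeds all tangential rates, then $\cM$ is normally hyperbolic and attracting. So the given attractor is a hyperbolic attractor in $\R^n$.
\end{proof}

\begin{thm}\label{chaos}
Let $0<h<\alpha$ be constants, and let $\Lambda$ be a hyperbolic attractor of a smooth flow on a closed manifold. There exist $R>0$, a bounded Lipschitz reward $f$ for \eqref{ou}, concave in $\delta$, and a set $\Lambda^*$ of feedbacks, compact for the $L^2$ distance and carrying a flow orbit equivalent to that on $\Lambda$, such that the following holds.
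\begin{enumerate}
\item For $g=0$, the curve $T\mapsto\delta^T$ approaches an orbit of this flow exponentially fast, and its set of limit points is $\Lambda^*$.
\item For every $g$ of sufficiently small Lipschitz norm, $\delta^T$ approaches $\Lambda^*$ and does not converge. After the constant of Proposition \ref{fee} is subtracted from $f$, the values are locally bounded and do not converge.
\end{enumerate}
\end{thm}

\begin{proof}
Take $G$ from Lemma \ref{embed} and a ball $B$ which contains the attractor of $X_G$ in its interior. For small $\eps_0$, the field $X$ of Theorem \ref{plane} has a hyperbolic attractor $\Lambda'$, orbit equivalent to $\Lambda$, in the interior of $B$. Choose $x_0\in\Lambda'$ with $\omega$-limit set $\Lambda'$, and take the corresponding $f$. Let $\Lambda^*=\{\delta_x:x\in\Lambda'\}$, with the flow of $\eta X$. The map $x\mapsto\delta_x$ is a homeomorphism of $B$ onto its image, so (1) follows.

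For small $g$ the orbit of $\Pi(g)$ stays in $B$ and approaches $\Lambda'$. It cannot converge, because $\Lambda'$ contains no equilibrium. Hence $\delta^T$ does not converge. If the locally bounded values converged pointwise, then by interior estimates their gradients would converge locally uniformly. By the formula for $\delta^T$ in Step 5, the feedbacks would then converge too.
\end{proof}

\begin{rem}
Adding uncontrolled Ornstein--Uhlenbeck coordinates shows that Theorem \ref{line} fails in every dimension $N\ge2$. In all these examples one can take $\kappa(t)=Ce^{ht}$ and $L_2=-\alpha$. So the second condition in \eqref{kappa} holds and the first one fails, and there is no conflict with \cite[Theorem 4.1]{Z}. The rate $h>0$ may be arbitrarily small. The radius $R$, the reward $f$ and the time scale $\eta$ depend on $h$, $\alpha$ and the attractor, and we have not estimated them.
\end{rem}

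\end{document}
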